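# Greedy Pursuits without Orthogonalisation: Uniform Recovery to Accuracy ε from O(K log(N/(Kε))) Random Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Matching Pursuit and the Gradient Pursuits are cheap because they neither orthogonalise nor prune, but their standard uniform recovery guarantees need on the order of $K^2$ measurements or more. We show that $O(K\log(N/(K\varepsilon)))$ Gaussian, Bernoulli or spherical measurements suffice, with high probability, for these algorithms to recover all $K$-sparse signals in $\mathbb R^N$ to relative accuracy $\varepsilon$. The result holds for any fixed weakness parameter, with the algorithm stopped at $O(K)$ atoms. It covers Stagewise Weak Conjugate Gradient Pursuit and is stable under noise. With the gradient update, noiseless recovery is exact in the limit for all $K$-sparse signals whose non-zero entries are at least $\varepsilon$ times the signal norm. For Gaussian matrices with between order $K\log N$ and order $K^2$ rows, the dependence on $\varepsilon$ is sharp for the class of pursuits with arbitrary inexact projections.**

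***Index Terms*— Compressed Sensing, Gradient Pursuit, Matching Pursuit, Stagewise Weak Selection, Uniform Recovery.**

## I. Introduction

Suppose that $x=\Phi y+n$, where $\Phi\in\mathbb R^{M\times N}$, $n$ is noise and $y$ is close to a vector with $K$ non-zero entries. A greedy pursuit estimates $y$ by repeatedly selecting columns of $\Phi$, called atoms, that correlate well with the residual. Matching Pursuit (MP) [1] then adjusts one coefficient, whilst Orthogonal Matching Pursuit (OMP) [2] solves a least squares problem.

Blumensath and Davies sought the performance of OMP at the cost of MP. Their Gradient Pursuits [3] replace the least squares problem by one line search. Their Stagewise Weak Conjugate Gradient Pursuit (SWCGP) [4] also selects every atom whose correlation is within a factor $\alpha$ of the largest.

The theory of these methods has lagged behind their empirical performance. The uniform guarantee in [4] requires the restricted isometry constant to satisfy $\delta_{K+1}<\alpha/(\sqrt K+\alpha)$, which leads to $M$ of order $K^2\log(N/K)$. Like the results in [5], [6] and [7], it rests on showing that no wrong atom is selected. The bound of order $K\log N$ in [4], adapted from [8], concerns one fixed signal and assumes that $K$ atoms are selected within $K$ iterations.

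For OMP the gap was closed by Zhang [9], who allowed $O(K)$ wrong atoms, and this was extended to weak selection in [10] and [11]. These proofs use the exact projection. CoSaMP [12] and Iterative Hard Thresholding [13] do not need an exact projection, but they prune the support. For MP, also known as $L_2$-boosting, the analysis in [14] gives an error that decays polynomially in the number of steps under sparse eigenvalue conditions, and a statistical rate that is in general slower than that of the Lasso. The null space property does not ensure that MP succeeds [15].

The difficulty is that the selection rule is invariant to scale. However small the error left on the selected coefficients, it can attract wrong atoms. This can happen each time the residual is halved, and nothing removes these atoms. Bounding each occurrence by the restricted isometry property *multiplies* the number of measurements by $\log(1/\varepsilon)$, where $\varepsilon$ is the target accuracy.

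Our main result is that for random matrices the cost is *additive*:
$$M\ \ge\ C\big(K\log(eN/K)+K\log(1/\varepsilon)\big)$$
measurements suffice for MP, the Gradient Pursuits and their weak and stagewise versions, when these are stopped at $O(K)$ atoms. They therefore reach any accuracy that is polynomial in $K/N$, for all signals at once, at the sampling order of $\ell_1$ minimisation. To our knowledge this is new even for plain MP.

### A. Paper Overview

Section II defines the algorithms. Section III introduces the property of random matrices on which the analysis rests. Section IV states the uniform guarantee, an exact recovery theorem for the gradient update and a lower bound. The proofs are in the appendices.

### B. Notation

The atoms are $\phi_i$, and $\Phi_\Gamma$ is the sub-matrix with columns in $\Gamma$. The vector $v_\Gamma$ is the restriction of $v$ to $\Gamma$, padded with zeros where needed, and $y_K$ is a best $K$-term approximation of $y$. Unmarked norms are Euclidean or spectral. Superscripts $t$ label iterations. The restricted isometry constant is
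$$\delta_m=\max_{|S|\le m}\|\Phi_S^T\Phi_S-I\|.$$
Positive constants $C,c$ depend only on $\alpha$, and $C_0,c_0$ are absolute. Their values may change between occurrences. Throughout, $1\le K\le N$.

## II. Greedy Pursuits

### A. Element Selection

Fix $\alpha\in(0,1]$ and start from $\hat y^0=0$, $\Gamma^0=\emptyset$. Iteration $t=0,1,\dots$ computes $r^t=x-\Phi\hat y^t$ and $g^t=\Phi^Tr^t$, chooses any non-empty set
$$I^t\subseteq\{i:\ |g_i^t|\ge\alpha\|g^t\|_\infty\},\tag{1}$$
and puts $\Gamma^{t+1}=\Gamma^t\cup I^t$. A single index gives weak selection. Equality in (1) gives the stagewise weak selection of [4].

### B. Coefficient Update

The new estimate $\hat y^{t+1}$ is supported on $\Gamma^{t+1}$. We consider two classes of update.

**(M) Matching updates.** An exact line search is made along $g^t_{I^t}$. This gives MP and its weak and stagewise versions.

**(P) Inexact projections.** With $P^{t+1}$ the orthogonal projector onto the range of $\Phi_{\Gamma^{t+1}}$,
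$$\|\Phi\hat y^{t+1}-P^{t+1}x\|\le\tfrac14\|\Phi\hat y^t-P^{t+1}x\|.\tag{2}$$

The *gradient update* of [3] is an exact line search along $g^t_\Gamma$, where $\Gamma=\Gamma^{t+1}$. A unit step in this direction multiplies the deviation from the least squares coefficients by $I-\Phi_\Gamma^T\Phi_\Gamma$. The gradient update therefore satisfies (2) with $\delta_{|\Gamma|}$ in place of $1/4$. The conjugate update reduces the residual at least as much as the gradient update [4, Theorem 2]. On the event of Theorem 1 below, $\delta_{|\Gamma|}\le1/100$ for every update performed. Class (P) thus contains both Gradient Pursuits and SWCGP, as well as OMP.

### C. Stopping

The algorithm is given a budget $s$ and an iteration limit $t_{\max}$. It stops at the start of iteration $t$ if $t=t_{\max}$ or $g^t=0$. It stops after the selection step if $|\Gamma^{t+1}|>s$. We call the stopping iteration $\tau$. The output is $\hat y=\hat y^\tau$, which has at most $s$ non-zero entries.

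## III. Cumulative Correlations in Random Matrices

We call $\Phi$ a *standard random matrix* if its entries are i.i.d. $\mathcal N(0,1/M)$, or are i.i.d. uniform on $\{\pm1/\sqrt M\}$, or if its columns are i.i.d. uniform on the unit sphere. We use two facts about these matrices.

**(F1)** The columns are independent, and $\mathbb E\exp(M\langle\phi_i,v\rangle^2/4)\le\sqrt2$ for $\|v\|\le1$. This holds because the even moments of $\sqrt M\langle\phi_i,v\rangle$ are at most those of a standard normal variable.

**(F2)** If $0<\gamma<1$, $m\ge K$ and $M\ge C_0\gamma^{-2}m\log(eN/K)$, then $\delta_m\le\gamma$ with probability at least $1-2e^{-c_0\gamma^2M}$ [16, Theorem 5.65].

A wrong atom is selected because of its correlation with a combination of true atoms and atoms selected earlier. The next definition records this ordering.

*Definition 1:* A *chain* of order $m$, length $J$ and width $k$ is a sequence $(B_l,h_l)_{l=1}^J$ such that:

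1. the $B_l$ are disjoint index sets;
2. $\|h_l\|\le1$ and $h_l$ has at most $k$ non-zero entries;
3. $h_l$ vanishes on $B_l\cup\dots\cup B_J$;
4. all the $B_l$ and the supports of all the $h_l$ lie in one set of at most $m$ indices.

*Lemma 1:* (Chain bound) Let $\Phi$ be a standard random matrix, $m\ge K$ and $z>0$. With probability at least $1-e^{-z}$, either $\delta_m>1$ or every chain of order $m$, length $J\ge1$ and width $1\le k\le m$ satisfies
$$\sum_{l=1}^J\|\Phi_{B_l}^T\Phi h_l\|^2\le\frac{128\,(H+z)}M,\tag{3}$$
where
$$H=m\log\frac{eN}K+m\log(J+1)+Jk\log\frac{5em}k.$$

The proof is in Appendix I. It combines a net argument with the observation, used in [8] for a fixed signal, that an unused atom is independent of the atoms already in use. Note that $H$ increases with $J$ and $k$, so upper bounds may be substituted for them.

Restricted isometry alone bounds the sum in (3) by $J\delta_m^2$, which charges $m\log(N/m)$ for the choice of atoms $J$ times. Lemma 1 charges for this choice once.

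## IV. Recovery Analysis

### A. Uniform Recovery

We use the following stopping parameters.

| Class | Budget | Iteration limit |
|---|---|---|
| (M) | $s=2K$ | any $t_{\max}\ge CK\log(1/\varepsilon)$ |
| (P) | $s=\lceil1000K/\alpha^2\rceil$ | any $t_{\max}\ge t_1:=\lceil C(K+\log(1/\varepsilon))\rceil$ |

Noise is measured by
$$\|n\|_*=\max_{|S|\le3s}\|\Phi_S^Tn\|\le\sqrt{1+\delta_{3s}}\,\|n\|.$$

*Theorem 1:* (Uniform recovery without orthogonalisation) Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1/2]$ and one of the classes (M), (P). Let $\Phi$ be a standard random matrix with
$$M\ge CK\log\frac{eN}{K\varepsilon}.\tag{4}$$
With probability at least $1-3e^{-cM}$, the following holds for all $y\in\mathbb R^N$, all $n\in\mathbb R^M$ and all algorithms in the class. With the stopping parameters above, the output on $x=\Phi y+n$ satisfies
$$\|y-\hat y\|\le C\Big(\|y-y_K\|+\frac{\|y-y_K\|_1}{\sqrt K}+\|n\|_*\Big)+\varepsilon\|y\|.\tag{5}$$

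The proof is in Appendix II. For class (P), iterations that fail to halve the residual are handled by a deterministic count in the spirit of [9]–[11]. The remaining iterations form a chain of length $O(\log(1/\varepsilon))$. For class (M), we decompose the whole run dyadically into chains, as in the Rademacher–Menshov argument.

The term $K\log(eN/K)$ in (4) is needed by any method. On the null space of $\Phi$, (5) gives $\|y\|\le4C\|y\|_1/\sqrt K$. For $K$ above a constant, the lower bound on the Gelfand widths of the $\ell_1$ ball then forces $M\ge cK\log(eN/K)$ [17].

Theorem 1 also has a statistical consequence. If $n\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$, a $\chi^2$ tail bound and a union bound over $S$ give $\|n\|_*^2\le C\sigma^2K\log(eN/K)$, outside a further event of probability $(K/(eN))^K$. Under (4), MP then has squared error at most $C\sigma^2K\log(eN/K)$ simultaneously for all $K$-sparse $y$ with $\|y\|\le\sigma\sqrt K/\varepsilon$. For these designs and signals, the gap to the Lasso rate left in [14] disappears.

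### B. Exact Recovery with the Gradient Update

Theorem 1 allows wrong atoms to keep accumulating once accuracy $\varepsilon$ has been reached. For the gradient update this cannot happen after the support has been found.

*Theorem 2:* (No error floor) On the event of Theorem 1 for class (P), let $y$ be any $K$-sparse vector whose non-zero entries have magnitude at least $\varepsilon\|y\|$. Use any selection (1), the gradient update, budget $2s$ and any $t_{\max}\ge t_1$. Then, for all $n$,
$$\|y-\hat y\|\le C\|n\|_*+4^{-(t_{\max}-t_1)}\varepsilon\|y\|.\tag{6}$$
If $n=0$, the algorithm run without a budget or an iteration limit selects at most $2s$ atoms in total and converges to $y$.

Thus $M\ge CK\log(eNR)$ gives exact recovery of all $K$-sparse signals whose non-zero magnitudes differ by a factor of at most $R$.

The proof is in Appendix III. It builds on the classical fact that the contraction factor of steepest descent on a fixed quadratic never decreases [18], [19]. We show that, on a growing support, each wrong atom forces a definite increase in this factor, up to error terms that can be absorbed. The factor is bounded, so the number of wrong atoms is bounded too.

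### C. A Lower Bound

*Theorem 3:* (The cost of inexact projections) Let $\alpha\in(0,1)$ and $K\le s\le N/3$. Let $\Phi$ be Gaussian with $CK\log N\le M\le K^2/64$. With probability at least $1-1/N$, there are a $K$-sparse $y\ne0$ and a sequence of updates satisfying (2) with the following property. Stagewise weak selection on $x=\Phi y$, with budget $s$ and any iteration limit, gives
$$\|y-\hat y\|\ge\exp(-C_0sM/K^2)\,\|y\|.$$

The proof is in Appendix IV. In this range of parameters, and with the budget of Theorem 1, the two theorems show that the worst relative error over class (P) on noiseless $K$-sparse signals is $\exp(-\Theta(M/K))$.

## V. Discussion and Conclusion

For standard random matrices, a greedy pursuit needs neither orthogonalisation nor pruning to recover all sparse signals to accuracy $\varepsilon$. Omitting both costs at most $O(K\log(1/\varepsilon))$ further measurements. The table compares the uniform guarantees for fixed $\alpha$.

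| Method | Order of $M$ | Guarantee for $K$-sparse signals |
|---|---|---|
| SWCGP [4] | $K^2\log(N/K)$ | no wrong atom |
| Weak OMP [9]–[11] | $K\log(N/K)$ | exact, using exact projections |
| MP, Gradient Pursuits, SWCGP (Theorem 1) | $K\log(N/(K\varepsilon))$ | relative error $\varepsilon$ |
| Gradient update (Theorem 2) | $K\log(NR)$ | exact for dynamic range $R$ |

The results have limits. The constants are not optimised, and Lemma 1 uses independent columns, so partial Fourier matrices are not covered. The updates in Theorem 3 are adversarial, so that theorem does not give a lower bound for MP or SWCGP individually. Theorem 2 does not cover the conjugate update, and we do not know whether its dependence on the dynamic range can be removed.

## Appendix I: Proof of Lemma 1

For each index set $D$, fix a $1/2$-net of the unit sphere of $\mathbb R^D$ with at most $5^{|D|}$ points, taking $\{0\}$ if $D$ is empty. For given $J$ and $k$, a *pattern* consists of:

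- a set $S$ of $\min(m,N)$ indices;
- disjoint sets $B_1,\dots,B_J\subseteq S$;
- sets $D_l\subseteq S\setminus(B_l\cup\dots\cup B_J)$ with $|D_l|\le k$;
- a point $h_l$ of the net of each $D_l$.

There are at most $(eN/K)^m(J+1)^m(5em/k)^{Jk}=e^H$ patterns.

Fix a pattern, and put
$$v_l=\frac{\Phi h_l}{\max(\sqrt2,\|\Phi h_l\|)},\qquad Z=\sum_l\|\Phi_{B_l}^Tv_l\|^2.$$
Reveal the columns outside $\bigcup_lB_l$ first, then those in $B_1$, then those in $B_2$, and so on. The vector $v_l$ is known before $B_l$ is revealed. By (F1), $\mathbb E\,e^{MZ/4}\le2^{m/2}$, and so
$$\mathbb P\big(MZ/4>H+z+m+J+k\big)\le e^{-H-z-J-k}.$$
Sum over all patterns and all $J,k\ge1$, and note that $m+J+k\le3H$. With probability at least $1-e^{-z}$, every pattern has $Z\le16(H+z)/M$.

Now take any chain, and let $D_l$ be the support of its $l$th vector. The $l$th term of (3) is at most $\|\Phi_{B_l}^T\Phi_{D_l}\|^2$, which is at most $4\|\Phi_{B_l}^T\Phi h_l\|^2$ for some net point $h_l$. If $\delta_m\le1$, then $\Phi h_l=\sqrt2\,v_l$. The sum is therefore at most $8Z$ for some pattern. ∎

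## Appendix II: Proof of Theorem 1

### A. Reductions

Put $\gamma=\alpha/100$, $m=3s$ and $L=\log(eN/(K\varepsilon))$. Let $\kappa>0$ be a small constant depending only on $\alpha$, chosen below. Take the constant in (4) so large that $sL\le\kappa M$ and (F2) applies. We work on the event that $\delta_m\le\gamma$ and that (3) holds with $z=\kappa M$. It has probability at least $1-3e^{-cM}$, and the rest of the argument is deterministic.

For every $v$ we have $\|\Phi v\|\le\sqrt{1+\delta_K}\,(\|v\|+\|v\|_1/\sqrt K)$ [12, Proposition 3.5]. We may therefore move $\Phi(y-y_K)$ into the noise and assume that $y$ is $K$-sparse. Let $T$ be its support.

If the run stops because of the budget, discard elements of $I^\tau$ until $|\Gamma^{\tau+1}|=s+1$. Otherwise put $\Gamma^{\tau+1}=\Gamma^\tau$. Let $S$ be any set with $T\cup\Gamma^{\tau+1}\subseteq S$ and $|S|\le3s$. Put
$$G=\Phi_S^T\Phi_S,\qquad w=G^{-1}\Phi_S^Tn,$$
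so that $\|G-I\|\le\gamma$ and $\|w\|\le2\|n\|_*$.

Replace $n$ by $\Phi_Sw$. This shifts every residual by one fixed vector orthogonal to the atoms in $S$. It does not affect $g^t_S$, the line searches or (2). From now on, coefficient vectors and gradients are restricted to $S$. Define
$$u^t=y-\hat y^t,\qquad e^t=u^t+w,\qquad\rho_t=\|r^t\|,\qquad\lambda_t=\|g^t\|_\infty.$$
Then $r^t=\Phi e^t$, $g^t=Ge^t$ and $\|e^t\|\le1.01\rho_t$. The sequence $\rho_t$ is non-increasing. Selected atoms still satisfy $|g_i^t|\ge\alpha\lambda_t$, and
$$\lambda_t^2\ge\frac{\|Ge^t\|^2}{3s}\ge\frac{\rho_t^2}{4s}.\tag{7}$$

We prove that
$$\rho_\tau\le\max\{\|w\|/\gamma,\ \varepsilon\|y\|/2\}.\tag{8}$$
This gives (5), since $\|u^\tau\|\le1.01\rho_\tau+\|w\|$.

Suppose that (8) fails. Then, for all $t\le\tau$,
$$\|w\|<\gamma\rho_t,\qquad\|u^t\|\le1.02\rho_t,\qquad\rho_t>\varepsilon\rho_0/4.\tag{9}$$
The last inequality uses $\rho_0\le1.01(\|y\|+\|w\|)$, which gives $\rho_0\le2\|y\|$. By (7), $g^\tau\ne0$. We will show that $\tau<t_{\max}$ and $|\Gamma^{\tau+1}|\le s$. No stopping condition then holds at $\tau$, which is a contradiction.

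Let $B^t=\Gamma^{t+1}\setminus(\Gamma^t\cup T)$ be the set of wrong atoms that enter in iteration $t$. These sets are disjoint, and $u^t$ vanishes on $B^{t'}$ for all $t'\ge t$. For $\mathcal T\subseteq\{0,\dots,\tau\}$, put
$$Q(\mathcal T)^2=\sum_{t\in\mathcal T}\frac{\|\Phi_{B^t}^T\Phi u^t\|^2}{\rho_t^2}.$$
By (7), the triangle inequality and $\|Gw\|\le2\gamma\rho_\tau$,
$$\frac\alpha2\Big(\frac1s\sum_{t\in\mathcal T}|B^t|\Big)^{1/2}\le\Big(\sum_{t\in\mathcal T}\frac{\|g^t_{B^t}\|^2}{\rho_t^2}\Big)^{1/2}\le Q(\mathcal T)+2\gamma.\tag{10}$$
In particular,
$$Q(\mathcal T)\le\alpha/8\quad\Longrightarrow\quad\sum_{t\in\mathcal T}|B^t|\le s/4.\tag{11}$$

### B. Class (P)

Call $t<\tau$ *fast* if $\rho_{t+1}\le\rho_t/2$, and *slow* otherwise.

*Fast iterations.* By (9) there are fewer than $\log_2(4/\varepsilon)$ of these. Let $\mathcal T$ consist of them and of $\tau$. The pairs $(B^t,u^t/(1.02\rho_t))$, $t\in\mathcal T$, form a chain of width $m$ and length at most $3L$. Hence $H\le C_0sL$ and $Q(\mathcal T)^2\le C_0\kappa$. For small $\kappa$, (11) shows that these iterations add at most $s/4$ wrong atoms.

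*Slow iterations.* Let $\ell_t=\|x-P^tx\|$. By Pythagoras' theorem, (2) reads
$$\rho_{t+1}^2-\ell_{t+1}^2\le\tfrac1{16}(\rho_t^2-\ell_{t+1}^2).\tag{12}$$
Since $\rho_t^2-\ell_{t+1}^2=\|P^{t+1}r^t\|^2\ge\|g^t_{I^t}\|^2/1.01$, we obtain
$$\rho_t^2-\rho_{t+1}^2\ge0.9\,\alpha^2\lambda_t^2|I^t|.\tag{13}$$

If $t$ is slow, (12) gives $\ell_t^2\ge\ell_{t+1}^2\ge3\rho_t^2/16$. We also have $\ell_t\le1.01(\|y_{T\setminus\Gamma^t}\|+\|w\|)$, so
$$\|y_{T\setminus\Gamma^t}\|\ge0.4\rho_t.\tag{14}$$
For any $U\subseteq T\setminus\Gamma^t$,
$$\|g^t_U-y_U\|\le\|w\|+\|(G-I)e^t\|\le0.03\rho_t.\tag{15}$$

Say that $t$ is in *phase* $p\ge0$ if $2^{-p-1}\rho_0<\rho_t\le2^{-p}\rho_0$. Let $R_p=T\setminus\Gamma^t$ for the first $t\le\tau$ with $\rho_t\le2^{-p}\rho_0$, and let $R_p=\emptyset$ if there is no such $t$. These sets decrease with $p$, so the numbers $k_p=|R_p\setminus R_{p+4}|$ sum to at most $4K$. By (9), $\|y_{R_p}\|\le1.02\cdot2^{-p}\rho_0$.

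For a slow $t$ in phase $p$, take
$$U=(T\setminus\Gamma^t)\setminus R_{p+4}\subseteq R_p\setminus R_{p+4}.$$
We have $\|y_{R_{p+4}}\|\le0.13\rho_t$, so (14) and (15) give $\|g^t_U\|\ge0.24\rho_t$. Therefore
$$k_p\lambda_t^2\ge0.01\cdot4^{-p}\rho_0^2.$$
The left side of (13) sums to at most $4^{-p}\rho_0^2$ over phase $p$. The slow iterations of that phase thus have $\sum|I^t|\le112k_p/\alpha^2$. Summing over $p$,
$$\sum_{t\text{ slow}}|I^t|\le448K/\alpha^2\le s/2.$$

It follows that $|\Gamma^{\tau+1}|\le K+s/4+s/2\le s$. Each $I^t$ with $t<\tau$ is non-empty, so also $\tau\le s/2+\log_2(4/\varepsilon)<t_{\max}$. This is the required contradiction.

### C. Class (M)

For $t<\tau$ the update is $\hat y^{t+1}-\hat y^t=\beta_tg^t_{I^t}$ with $\beta_t\ge1/1.01$. The decrease $\Delta_t=\rho_t^2-\rho_{t+1}^2$ equals $\beta_t\|g^t_{I^t}\|^2$. By (1) and (7),
$$\Delta_t\ge\alpha\lambda_t\|\hat y^{t+1}-\hat y^t\|_1,\qquad\Delta_t\ge\frac{\alpha^2|I^t|}{5s}\rho_t^2.\tag{16}$$

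Measure time by $\theta_t=\log(\rho_0^2/\rho_t^2)$. By (16) and (9),
$$\theta_{t+1}-\theta_t\ge\frac{\alpha^2|I^t|}{5s},\qquad\theta_\tau<2\log(4/\varepsilon)\le3L.\tag{17}$$
Hence $\tau\le10s\alpha^{-2}\log(4/\varepsilon)<t_{\max}$. It remains to count the wrong atoms.

*Increments.* For $a\le b\le\tau$,
$$\|r^a-r^b\|^2\le\frac6\alpha(\rho_a^2-\rho_b^2).\tag{18}$$
To see this we use a device from Jones' convergence proof for projection pursuit [20]. Let $a<b$, and let $t_*\in[a,b)$ minimise $\lambda_t$. For $d\in\{a,b\}$, the first inequality in (16) gives
$$\|r^d-r^{t_*}\|^2=\rho_d^2-\rho_{t_*}^2+2\langle g^{t_*},\hat y^d-\hat y^{t_*}\rangle\le\Big(1+\frac2\alpha\Big)|\rho_d^2-\rho_{t_*}^2|.$$
The left side of (18) is at most twice the sum of these two quantities, which proves (18).

*Dyadic decomposition.* For $q\ge0$, divide $\{0,\dots,\tau\}$ into *cells of level $q$* according to the value of $\lfloor2^q\theta_t\rfloor$. The cells are intervals, there are at most $J_q=4L\,2^q$ of them, and each level refines the previous one. Let $\pi_q(t)$ be the first iteration in the level $q$ cell of $t$. Since $\theta_t$ is strictly increasing, $\pi_q(t)=t$ for large $q$. Thus
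$$u^t=\sum_{q\ge0}f_q(t),\qquad f_0(t)=u^{\pi_0(t)},\qquad f_q(t)=u^{\pi_q(t)}-u^{\pi_{q-1}(t)}\quad(q\ge1).$$
The vector $f_q(t)$ depends only on the level $q$ cell of $t$. It vanishes on $B^{t'}$ for every $t'$ in that cell or a later one.

For $q\ge1$, the values of $\theta$ at $\pi_{q-1}(t)$ and $\pi_q(t)$ differ by less than $2^{1-q}$. The squared residual norms therefore differ by at most $2^{1-q}\rho_{\pi_0(t)}^2$. By (18) and (17),
$$\|f_q(t)\|\le A_q\rho_{\pi_0(t)},\qquad|\operatorname{supp}f_q(t)|\le k'_q,$$
where
$$A_q=4\alpha^{-1/2}2^{-q/2},\qquad k'_q=\min\{3s,\ 10s\,\alpha^{-2}2^{-q}\}.$$
Both bounds also hold for $q=0$, by (9). If $k'_q<1$, then $f_q=0$.

Fix $q$ with $k'_q\ge1$. Pair the union of the $B^t$ over each cell with the vector $f_q(t)/(A_q\rho_{\pi_0(t)})$ of that cell. This is a chain of length at most $J_q$ and width at most $k'_q$. Since $m/k'_q\le2^q$ and $J_qk'_q\le40sL/\alpha^2$, it has
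$$H\le C_0(q+1)\alpha^{-2}sL.$$
We also have $\rho_{\pi_0(t)}\le\sqrt e\,\rho_t$. The triangle inequality and Lemma 1 now give
$$Q(\{0,\dots,\tau\})\le\sqrt e\sum_{q\ge0}A_q\sqrt{C_0(q+1)\alpha^{-2}\kappa}\le C_0\alpha^{-3/2}\sqrt\kappa.$$
For $\kappa$ a small multiple of $\alpha^5$, (11) applies. Hence $|\Gamma^{\tau+1}|\le K+s/4\le s$, which is the required contradiction. ∎

## Appendix III: Proof of Theorem 2

Let $\tau$ be the stopping iteration for budget $2s$. Make the reductions of Appendix II-A, now truncating to $|\Gamma^{\tau+1}|=2s+1$ if the budget is exceeded. The set $S=T\cup\Gamma^{\tau+1}$ still has at most $3s$ elements. If $\rho_\tau\le\|w\|/\gamma$, then (6) holds. We therefore assume that
$$\nu_t:=\|w\|/\rho_t<\gamma\qquad\text{for all }t\le\tau.$$
In particular $g^\tau\neq0$.

*The support is found.* Let $t_0\le\min(\tau,t_1)$ be the iteration at which the same run would stop with budget $s$ and limit $t_1$. Inequality (8) applies at $t_0$ with the present set $S$, and gives $\rho_{t_0}\le\varepsilon\|y\|/2$. Hence $\|u^{t_0}\|<\varepsilon\|y\|$, and so $T\subseteq\Gamma^{t_0}$. Also $|\Gamma^{t_0}|\le s$.

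For $t_0\le t<\tau$ we now have $\ell_{t+1}\le\|\Phi w\|\le1.01\gamma\rho_t$. The gradient update satisfies (12) with $\gamma^2$ in place of $1/16$. Therefore
$$\omega_t:=\frac{\rho_{t+1}^2}{\rho_t^2}\le4\gamma^2,\qquad\sum_{t=t_0}^\tau\nu_t^2\le2\gamma^2.\tag{19}$$
If $\tau=t_{\max}$, this proves (6). It remains to exclude $|\Gamma^{\tau+1}|=2s+1$.

Put $F_t=\|g^t_{B^t}\|/\rho_t$. We show that
$$\sum_{t=t_0}^\tau F_t^2\le62\gamma^2.\tag{20}$$
By the first inequality in (10), at most $248\gamma^2s/\alpha^2<s$ atoms then enter from iteration $t_0$ onwards, which suffices. Since $e^t=w$ on $B^t$, each term obeys $F_t\le\nu_t+1.01\gamma\le3\gamma$. We use this bound for $t\in\{t_0,\tau-1,\tau\}$.

*A two-step identity.* For $t_0<t<\tau$, define
$$\zeta^t=e^{t+1}-\omega_{t-1}e^{t-1},\qquad D_t=\|\zeta^t\|/\rho_t.$$
By (19), $D_t\le1.01(\sqrt{\omega_t}+\sqrt{\omega_{t-1}})\le5\gamma$. Write $B=B^t=\Gamma^{t+1}\setminus\Gamma^t$. The update is
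$$e^{t+1}=e^t-\beta_tg^t_{\Gamma^{t+1}},\qquad|1/\beta_t-1|\le\gamma.$$
The line search in iteration $t-1$ gives $\langle r^t,r^{t-1}\rangle=\rho_t^2$ and $\langle g^t_{\Gamma^t},g^{t-1}_{\Gamma^t}\rangle=0$. Hence
$$\langle r^{t+1},r^{t-1}\rangle=\rho_t^2-\beta_t\langle g^t_B,g^{t-1}_B\rangle.$$
Expanding the square of $\Phi\zeta^t=r^{t+1}-\omega_{t-1}r^{t-1}$ yields
$$\|\Phi\zeta^t\|^2=(\omega_t-\omega_{t-1})\rho_t^2+2\langle\beta_tg^t_B,\ \omega_{t-1}g^{t-1}_B\rangle.\tag{21}$$
For $B=\emptyset$, this is the classical monotonicity of $\omega_t$.

*The cross term.* Let $t_0<t\le\tau-2$. On $B$ we have $e^{t-1}=e^t=w$. Thus $\zeta^t_B=(1-\omega_{t-1})w_B-\beta_tg^t_B$, and
$$\|\beta_tg^t_B\|\le(D_t+\nu_t)\rho_t.\tag{22}$$
The next update gives
$$\beta_{t+1}g^{t+1}_B=e^{t+1}_B-e^{t+2}_B=\zeta^t_B-\zeta^{t+1}_B+(\omega_{t-1}-\omega_t)w_B.$$
Substitute this into $\omega_{t-1}g^{t-1}=g^{t+1}-G\zeta^t$. With $\mu=1/\beta_{t+1}$,
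$$\omega_{t-1}g^{t-1}_B=\big((\mu I-G)\zeta^t\big)_B-\mu\zeta^{t+1}_B+\mu(\omega_{t-1}-\omega_t)w_B.$$
Since $\|\mu I-G\|\le2\gamma$, it follows from (19) that
$$\|\omega_{t-1}g^{t-1}_B\|\le3\gamma(D_t+D_{t+1}+\nu_t)\rho_t.\tag{23}$$

*Summation.* Inserting (22) and (23) into (21) gives
$$0.99D_t^2\le\omega_t-\omega_{t-1}+18\gamma(D_t^2+D_{t+1}^2+\nu_t^2).$$
Let $X=\sum_{t_0<t\le\tau-2}D_t^2$. The differences of $\omega$ telescope, so
$$0.99X\le4\gamma^2+18\gamma(2X+25\gamma^2+2\gamma^2).$$
As $\gamma\le0.01$, we get $X\le15\gamma^2$. By (22), these iterations contribute at most $2(1.01)^2(X+2\gamma^2)\le35\gamma^2$ to (20). The remaining iterations, at most three, contribute at most $27\gamma^2$. This proves (20), and hence (6).

Finally let $n=0$, so that $w=0$. The argument shows that the budget is never exceeded whilst the residual is non-zero, and a zero residual halts the algorithm. Letting $t_{\max}\to\infty$ in (6) gives the last statement. ∎

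## Appendix IV: Proof of Theorem 3

Let $T=\{1,\dots,K\}$ and let $y=h_0$ be the indicator vector of $T$. Put
$$b=\lfloor K^2/(64M)\rfloor,\qquad J=\lceil s/b\rceil,\qquad\xi=(1-\alpha)/4.$$
Then $1\le b\le K$, $J\le256sM/K^2$ and $K+Jb\le3s\le N$. Fix disjoint sets $B_1,\dots,B_J$ of size $b$ outside $T$, and let $B_0=\emptyset$. For $l\ge1$, define
$$v_l=\sum_{j\in B_l}\phi_j,\qquad h_l=\operatorname{sign}(\Phi_T^Tv_l),\qquad\mu_l=\frac{\langle v_l,\Phi h_l\rangle}b=\frac{\|\Phi_T^Tv_l\|_1}b,$$
where $h_l$ is supported on $T$.

The hypotheses imply $M\ge K\ge64C\log N$. For large $C$, the following three statements therefore hold together with probability at least $1-1/N$.

1. We have $\delta_K\le\xi$, by (F2).

2. We have $\mu_l\ge2$ for all $l\ge1$. Indeed, $\|v_l\|\ge\sqrt b/2$ except with probability $e^{-c_0M}$. Given $v_l$, the entries of $\Phi_T^Tv_l$ are i.i.d. $\mathcal N(0,\|v_l\|^2/M)$. Their absolute values sum to at least $K\|v_l\|/(2\sqrt M)$ except with probability $e^{-c_0K}$. Hence $\mu_l\ge K/(4\sqrt{bM})\ge2$.

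3. For all $0\le l\le J$, each of the following has magnitude at most $\xi$:
   - $\langle\phi_j,\ \Phi h_l-(h_l)_j\phi_j\rangle$ for $j\in T$;
   - $\langle\phi_j-v_l/b,\ \Phi h_l\rangle$ for $j\in B_l$;
   - $\langle\phi_j,\ \Phi h_l\rangle$ for all other $j$.

   In each case the first vector is centred Gaussian with covariance at most $I/M$ and is independent of the second. The second has norm at most $2\sqrt K$ when statement 1 holds. Each of these at most $N^2$ bounds thus fails, with statement 1 holding, with probability at most $2\exp(-\xi^2M/(8K))$.

It follows that the entries of $\Phi^T\Phi h_l$ have magnitude within $2\xi$ of $1$ on $T$, within $\xi$ of $\mu_l$ on $B_l$, and at most $\xi$ elsewhere. By the choice of $\xi$,
$$1-2\xi\ge\alpha(1+2\xi),\qquad\mu_l-\xi\ge\alpha(\mu_l+\xi).$$
Stagewise weak selection therefore picks all of $T$ in iteration $0$. It picks all of $B_l$ whenever the residual is a non-zero multiple of $\Phi h_l$.

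For $1\le l\le J$, choose $\hat y^l=y-a_lh_l$, with $a_l>0$ such that $\|r^l\|=4^{-l}\|x\|$. These estimates are supported on $T\subseteq\Gamma^1$. Since $P^lx=x$, they satisfy (2) with equality. Iteration $l$ selects $B_l$, and $K+Jb>s$, so the run stops at some $\tau\le J$. By statement 1,
$$\|y-\hat y^\tau\|\ge\tfrac12\,4^{-J}\|y\|\ge\exp(-C_0sM/K^2)\|y\|.\qquad∎$$

## References

[1] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, pp. 3397–3415, 1993.

[2] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conf.*, 1993.

[3] T. Blumensath and M. E. Davies, "Gradient pursuits," *IEEE Trans. Signal Process.*, vol. 56, pp. 2370–2382, 2008.

[4] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, pp. 4333–4346, 2009.

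[5] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[6] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inf. Theory*, vol. 52, pp. 255–261, 2006.

[7] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954.

[8] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, pp. 4655–4666, 2007.

[9] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, pp. 6215–6221, 2011.

[10] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

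[11] A. Cohen, W. Dahmen and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constr. Approx.*, vol. 45, pp. 113–127, 2017.

[12] D. Needell and J. A. Tropp, "CoSaMP: iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, pp. 301–321, 2009.

[13] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, pp. 265–274, 2009.

[14] Y. Luo, M. Spindler and J. Kück, "High-dimensional $L_2$Boosting: rate of convergence," arXiv:1602.08927.

[15] M. Vogt, "On the differences between $L_2$Boosting and the Lasso," arXiv:1812.05421.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[17] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

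[18] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, pp. 1–16, 1959.

[19] G. E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, vol. 11, pp. 57–76, 1968.

[20] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.
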